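# A Short Proof of Consistency for Multilayer Network Regression with Community-Based Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a centrality score is computed from a noisy network and then used as a regressor, the network error passes into the estimated coefficients. Han, Wang and Ying proved that least squares on community-averaged eigenvector centrality in a multilayer network is nevertheless consistent. We give a short, self-contained proof of their theorem. Centrality has a positive average and the covariates are centered, so one test vector separates the two, and one projection then bounds all coefficient errors together. The proof gives a convergence rate, and it needs neither balanced communities nor independence between the covariates and the network. We also derive asymptotic normality, and show that the gap condition originally stated for it must be corrected when the centrality scale is of smaller order than $\sqrt N$.

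*Key words and phrases:* Consistency, eigenvector centrality, least squares, measurement error, multilayer networks.

## 1. Introduction

Many economic and social systems consist of the same units interacting in several layers, such as industries trading within and across countries. Eigenvector centrality (Bonacich, 1972) and its multilayer extension (De Domenico et al., 2015) summarize the position of each unit, which makes them natural explanatory variables. Networks are rarely recorded exactly, so one needs to know when regression on an estimated centrality recovers the true coefficients.

For a single layer, this question has been studied in several models. Le and Li (2022) develop inference for regression on an eigenspace of a noisy network. Cai (2022) finds sparsity thresholds for consistency, and shows that bias can invalidate the usual tests even when the estimator is consistent. Cai et al. (2021) analyze the bias of the two-stage procedure and propose a supervised alternative.

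For multilayer networks, Han, Wang and Ying (2023), henceforth HWY, average centrality over layers and communities and call the resulting model CC-MNetR. Their main result, Theorem 4, states that least squares in this model is consistent under measurement error. Theirs is the only proof we know. It inverts the Gram matrix in blocks and treats the two groups of coefficients separately. The resulting terms are bounded using a trace inequality, norm estimates for Khatri–Rao products, and parts of the proofs of their Theorems 1–3. Much of this work shows that centrality is asymptotically orthogonal to the covariates.

In this paper, we observe that orthogonality is not needed. It suffices that centrality stays away from the span of the covariates. This can be seen from the constant vector, which has a large inner product with centrality and is almost orthogonal to centered covariates. HWY use the sum of the centralities to bound the *length* of the centrality vector from below. We use the same sum to bound its *distance from the covariates*, much as one uses an instrumental variable.

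The other two ingredients are standard, and we prove both. One is the projection formula for fitted values (see Rigollet and Hütter, 2023). The other is the eigenvector bound of Davis and Kahan (1970), in the form given by Yu, Wang and Samworth (2015), for which we follow the variational argument of Vu and Lei (2012).

We obtain (1) a two-step proof of HWY's Theorem 4, with a rate and under weaker hypotheses; (2) a short derivation of asymptotic normality; and (3) an example showing that our gap conditions cannot be relaxed and that HWY's Theorem 5(ii) needs a restriction on the scale. All references to HWY concern the arXiv text. The version accepted by *Statistica Sinica* has a revised supplement, which we have not examined.

Section 2 recalls the model, and Section 3 states the assumptions and theorems. Section 4 describes the example, and Section 5 concludes. Complete proofs are in Section S1.

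## 2. Methodology

### 2.1 The multilayer networks framework

A network with $N$ nodes and $L$ layers is encoded by its supra-adjacency matrix $B_0\in\mathbb R^{NL\times NL}$, which is symmetric with nonnegative entries. Let $\lambda_1>\lambda_2$ be its two largest eigenvalues, and put $\delta=\lambda_1-\lambda_2$. We observe
$$B=B_0+E_0,$$
where $E_0$ is symmetric noise.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_A$ for the orthogonal projection onto the column space of a matrix $A$. The constant unit vector is $e=1_N/\sqrt N$.

### 2.2 Eigenvector centrality with community structure

Let $u=\operatorname{vec}(V)$ and $\hat u=\operatorname{vec}(\hat V)$ be unit eigenvectors for the largest eigenvalues of $B_0$ and $B$, where $V,\hat V\in\mathbb R^{N\times L}$ and $u$ is nonnegative. The sign of $\hat u$ must be fixed. We allow either $\hat u^\top u\ge0$, which is implicit in HWY, or the observable rule $1_{NL}^\top\hat u\ge0$. Put
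$$\eta=\|\hat u-u\|.$$

For a scale $a_N>0$, the centrality matrices are $C=a_NV$ and $\hat C=a_N\hat V$. The nodes are partitioned into communities of sizes $N_1,\dots,N_R$, with membership matrix $S\in\{0,1\}^{N\times R}$. The projection $P_S$ replaces each coordinate of a vector by its community mean. HWY's community-based centrality and its estimate can therefore be written as
$$Z=L^{-1}P_SC1_L,\qquad \hat Z=L^{-1}P_S\hat C1_L.$$
We have $\|L^{-1}P_SA1_L\|\le\|A\|_F$ for every $A\in\mathbb R^{N\times L}$, and $P_Se=e$. Hence
$$\|Z\|,\ \|\hat Z\|\le a_N,\qquad \|\hat Z-Z\|\le a_N\eta,\qquad e^\top Z=a_N\frac{1_{NL}^\top u}{L\sqrt N}.\tag{2.1}$$

### 2.3 Multilayer network regression

With covariates $X\in\mathbb R^{N\times P}$, the CC-MNetR model is
$$y=X\beta_X+Z\beta_Z+\varepsilon.$$
Here $P$, $L$ and $\beta=(\beta_X^\top,\beta_Z)^\top$ are fixed as $N\to\infty$. Let $\tilde\beta=(\tilde\beta_X^\top,\tilde\beta_Z)^\top$ be a least squares estimator from regressing $y$ on $(X,\hat Z)$. The noiseless estimator $\tilde\beta^{(ols)}$ is the special case $\hat u=u$.

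## 3. Theoretical results

### 3.1 Model assumptions

Let $\mathcal G$ be the information in the network, that is, in $(B_0,S,E_0)$. We restate HWY's assumptions with their numbering.

**Assumption 1. (Noise Structure)** Given $X$ and $\mathcal G$, the errors $\varepsilon_i$ are i.i.d. with mean zero, variance $\sigma_y^2>0$ and fourth moment at most $k_0$. Also, $\mathbb E\|E_0\|^2=O(N)$.

**Assumption 2. (Design Matrix)** We have $N>P+L$. Given $\mathcal G$, the entries of $X$ are centered, pairwise independent, and identically distributed within each column. Moreover, $\mathbb EX_{1j}^2=O(1)$, and $X^\top X/N$ converges in probability to a fixed positive definite matrix $V_X$.

**Assumption 3. (Identifiability)** The smallest singular value of $(I_N-P_X)V$ is at least some $l_N>0$, and $(X,\hat C)$ has full column rank.

**Assumption 4. (Centrality and Community Structure)** The community sizes are independent of $X$ and all exceed $\rho N$, for a constant $\rho>0$. The rows $C_i$ of $C$ satisfy $\min_i\|C_i\|_1^2\asymp a_N^2/N$.

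**Assumption 5. (Spectral Gap)** $a_N/\delta\to0$.

These statements make explicit three conventions of HWY's proofs: the errors are independent conditionally, the covariate variances stay bounded, and $Z$ and $\hat Z$ are known given the conditioning variables. HWY write those variables as $(C,E_0)$, which agrees with $\mathcal G$ when $B_0$ and $S$ are nonrandom. Remark 1 in Section S1.2 also covers a random $B_0$ with conditioning on $(C,E_0)$ alone. If $\delta$ is random, limits involving it are in probability.

By Assumption 2, every $\mathcal G$-measurable unit vector $q$ satisfies
$$\mathbb E\|X^\top q\|^2=\sum_{j=1}^P\mathbb EX_{1j}^2=O(1).\tag{3.1}$$
For consistency we use only the following consequences of the assumptions:
$$\mathbb E[\varepsilon\varepsilon^\top\mid X,\hat Z]=\sigma_y^2I_N,\qquad \|E_0\|=O_P(\sqrt N);\tag{3.2}$$
$$X^\top X/N\xrightarrow{P}V_X,\qquad \bar x:=X^\top1_N/N\xrightarrow{P}0;\tag{3.3}$$
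$$1_{NL}^\top u\ge\kappa L\sqrt N\quad\text{for a constant }\kappa\in(0,1].\tag{3.4}$$
Condition (3.2) follows from Assumption 1. Condition (3.3) follows from Assumption 2 and (3.1) with $q=e$. By Assumption 4, each row sum of $V$ is at least a constant times $N^{-1/2}$, and adding the rows gives (3.4).

### 3.2 Consistency with measurement error

The last assertion of Theorem 1 is HWY's Theorem 4.

**Theorem 1.** *Suppose that (3.2)–(3.4) hold and $\sqrt N/\delta\to0$. Then $(X,\hat Z)$ has full column rank with probability tending to one, and*
$$\sqrt N\,\|\tilde\beta_X-\beta_X\|+a_N|\tilde\beta_Z-\beta_Z|=O_P\Big(1+\frac{a_N\sqrt N}{\delta}\Big).$$
*In particular, if $a_N=\sqrt N$ and Assumptions 1–5 hold, then*
$$\|\tilde\beta-\beta\|=O_P\Big(\frac1{\sqrt N}+\frac{\sqrt N}{\delta}\Big),$$
*so that $\tilde\beta_X\xrightarrow{P}\beta_X$ and $\tilde\beta_Z\xrightarrow{P}\beta_Z$.*

Conditions (3.2)–(3.4) place no restriction on the number or sizes of the communities, and they allow $X$ to depend on the network. They involve neither Assumption 3 nor fourth moments.

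### 3.3 Asymptotic normality

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold.*

*(i) **(Noiseless Network)** For any scale $a_N>0$,*
$$\frac{\|Z\|}{\sigma_y}\big(\tilde\beta_Z^{(ols)}-\beta_Z\big)\xrightarrow{d}\mathcal N(0,1).$$

*(ii) **(Noisy Network)** If $(1+a_N)\sqrt N/\delta\to0$, then*
$$\frac{\|Z\|}{\sigma_y}\big(\tilde\beta_Z-\beta_Z\big)\xrightarrow{d}\mathcal N(0,1).$$

Part (i) contains HWY's Theorem 5(i). Their Theorem 5(ii) asserts the conclusion of (ii) when $a_N\to\infty$ and $a_N^2/\delta\to0$. These conditions imply ours whenever $\liminf a_N/\sqrt N>0$, which includes the standard choice $a_N=\sqrt N$. Their proof uses a positive lower bound on $\|Z\|^2/N$, which by (2.1) is available only in that range. The next section shows that the assertion fails for smaller scales.

## 4. Sharpness of the gap conditions

Take $L=R=P=1$ and $\beta_Z=1$. Let the entries of $X$ and $\varepsilon$, and one further variable $\xi$, be independent uniform signs. Let $w$ be the unit vector proportional to $(i-(N+1)/2)_{i=1}^N$, so that $w\perp e$, and put
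$$v(\alpha)=e\cos\alpha+w\sin\alpha.$$
Fix $\theta=\pi/12$, and let $u=v(\theta)$ and $u'=v(\theta+\pi/2)$. For $0<\phi_N<\theta$, define
$$\delta=\frac{2\sqrt N}{\tan2\phi_N},\qquad B_0=\delta uu^\top,\qquad E_0=\xi\sqrt N\,(uu'^\top+u'u^\top).$$

**Proposition 1.** *This model satisfies Assumptions 1–4, and its network noise has mean zero.*

*(i) If $a_N=\sqrt N$ and $\phi_N$ is constant, then $a_N/\delta$ is constant and $\tilde\beta_Z$ is inconsistent.*

*(ii) If $a_N\to\infty$, $a_N=o(\sqrt N)$ and $\phi_N=1/a_N$ for large $N$, then $a_N^2/\delta\to0$ and $a_N\sqrt N/\delta\to1$, while*
$$\frac{\|Z\|}{\sigma_y}(\tilde\beta_Z-\beta_Z)\xrightarrow{d}\tfrac12\mathcal N(\sin\theta,1)+\tfrac12\mathcal N(-\sin\theta,1).$$

The limiting mixture has variance $1+\sin^2\theta$, so it is not standard normal. Thus the ratios required to vanish in Theorems 1 and 2(ii) cannot merely be bounded, and HWY's Theorem 5(ii) does not hold as stated when $a_N=o(\sqrt N)$.

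## 5. Concluding remarks

Consistency of CC-MNetR uses only two properties of community averaging: it does not enlarge errors, and it preserves the mean. Both are recorded in (2.1). Community sizes enter only in the central limit theorem, where they prevent a few observations from dominating.

The proof relies on centered covariates, as required by Assumption 2. A model with an intercept needs a further condition, since $Z$ may be constant and $\beta_Z$ is then not identified.

## Supplementary Materials

## S1. Proof of theoretical results

### S1.1 One lemma

**Lemma 1.** $\ \|\hat u-u\|\,\|\hat u+u\|\le4\|E_0\|/\delta$.

*Proof.* Call the left side $D$, and put $t=u^\top\hat u$, so that $D^2=4(1-t^2)$. Expanding $\hat u$ in an eigenbasis of $B_0$ gives $\hat u^\top B_0\hat u\le\lambda_1t^2+\lambda_2(1-t^2)$. Since $\hat u^\top B\hat u\ge u^\top Bu$,
$$\frac{\delta D^2}{4}\le u^\top B_0u-\hat u^\top B_0\hat u\le\hat u^\top E_0\hat u-u^\top E_0u=(\hat u-u)^\top E_0(\hat u+u)\le\|E_0\|D.\qquad\square$$

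Under either sign rule, $\|\hat u+u\|\ge\kappa$. Indeed, the first rule gives $\|\hat u+u\|\ge\sqrt2$, and the second gives $\|\hat u+u\|\ge1_{NL}^\top u/\sqrt{NL}\ge\kappa$ by (3.4). Lemma 1 and (3.2) therefore yield
$$\eta=O_P(\sqrt N/\delta).\tag{S1.1}$$

### S1.2 Proof of Theorem 1

By (S1.1), $\eta\xrightarrow{P}0$. The two steps below use the gap only through this fact.

**Step 1: The constant vector separates $\hat Z$ from $X$.** By (3.3),
$$\|P_Xe\|^2=\bar x^\top(X^\top X/N)^{-1}\bar x\xrightarrow{P}0.$$
Put $c=(\lambda_{\min}(V_X)/2)^{1/2}$. With probability tending to one, $\|P_Xe\|+\eta\le\kappa/2$ and $\|Xb\|\ge c\sqrt N\|b\|$ for all $b\in\mathbb R^P$. We work on this event.

The vector $g=e-P_Xe$ satisfies $\|g\|\le1$ and $g^\top X=0$. By (2.1) and (3.4),
$$g^\top\hat Z=e^\top Z-(P_Xe)^\top Z+g^\top(\hat Z-Z)\ge a_N\big(\kappa-\|P_Xe\|-\eta\big)\ge\kappa a_N/2.$$
So every vector of the form $f=Xb+\hat Zt$ satisfies
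$$a_N|t|\le\frac2\kappa|g^\top f|\le\frac2\kappa\|f\|,\qquad \|Xb\|\le\|f\|+a_N|t|\le\frac3\kappa\|f\|.$$
Adding these bounds gives
$$c\sqrt N\|b\|+a_N|t|\le\frac5\kappa\,\|Xb+\hat Zt\|\qquad\text{for all }b\in\mathbb R^P,\ t\in\mathbb R.\tag{S1.2}$$
In particular, $(X,\hat Z)$ has full column rank.

**Step 2: The error in the fitted values is small.** Let $\Pi=P_{(X,\hat Z)}$, $h_X=\tilde\beta_X-\beta_X$ and $h_Z=\tilde\beta_Z-\beta_Z$. The fitted vector is $\Pi y$, so
$$Xh_X+\hat Zh_Z=\Pi\big(y-X\beta_X-\hat Z\beta_Z\big)=\Pi\big(\varepsilon+(Z-\hat Z)\beta_Z\big).\tag{S1.3}$$
By (3.2), $\mathbb E\|\Pi\varepsilon\|^2=\sigma_y^2\,\mathbb E\operatorname{tr}\Pi\le\sigma_y^2(P+1)$. Substituting (S1.3) into (S1.2) and using (2.1), we obtain
$$c\sqrt N\|h_X\|+a_N|h_Z|\le\frac5\kappa\big(\|\Pi\varepsilon\|+|\beta_Z|a_N\eta\big)=O_P(1+a_N\eta).\tag{S1.4}$$
Together with (S1.1), this is the stated bound. When $a_N=\sqrt N$, Assumption 5 is the condition $\sqrt N/\delta\to0$, and dividing by $\sqrt N$ gives the last assertion. $\square$

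The next two remarks are extensions and are not used elsewhere.

**Remark 1.** When $a_N=\sqrt N$, the first condition in (3.2) can be replaced by $\mathbb E[\varepsilon\varepsilon^\top\mid X,Z]=\sigma_y^2I_N$, so the network noise may even depend on $\varepsilon$. Let $f$ be the vector in (S1.3), and let $\Pi_0=P_{(X,Z)}$. Then $\|f\|^2=f^\top(\varepsilon+(Z-\hat Z)\beta_Z)$. By (2.1) and (S1.2),
$$\|(I_N-\Pi_0)f\|\le|h_Z|\,\|\hat Z-Z\|\le5\eta\|f\|/\kappa.$$
Splitting $f^\top\varepsilon$ along $\Pi_0$ and $I_N-\Pi_0$ gives
$$\|f\|\le\|\Pi_0\varepsilon\|+5\eta\|\varepsilon\|/\kappa+|\beta_Z|\sqrt N\eta=O_P(1+\sqrt N\eta),$$
and (S1.2) yields the same rate as before.

**Remark 2.** Step 2 also gives HWY's Theorem 3. That result concerns the model $y=X\beta_X+C\beta_C+\varepsilon$ fitted on $(X,\hat C)$, and states that the estimator of $\beta_X$ is consistent when $a_N=\sqrt N$ and Assumptions 1–3 and 5 hold. This estimator does not depend on the sign of $\hat u$, so we may take $\hat u^\top u\ge0$, and Lemma 1 gives $\eta\xrightarrow{P}0$. As in Step 2, the coefficient errors satisfy $\|Xh_X+\hat Ch_C\|=O_P(1+\sqrt N\eta)$. Applying (3.1) to an orthonormal basis of the column space of $\hat C$ gives $\|P_{\hat C}X\|=O_P(1)$. Hence
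$$\big(c\sqrt N-O_P(1)\big)\|h_X\|\le\|(I_N-P_{\hat C})Xh_X\|\le\|Xh_X+\hat Ch_C\|=o_P(\sqrt N),$$
and $h_X\xrightarrow{P}0$.

### S1.3 Proof of Theorem 2

In case (i) we have $\eta=0$. In case (ii), (S1.1) gives $(1+a_N)\eta\xrightarrow{P}0$. In both cases (S1.4) applies and gives $\|h_X\|=O_P(N^{-1/2})$. Since $\|Z\|\ge e^\top Z\ge\kappa a_N$, (2.1) also gives $\|\hat Z\|/\|Z\|\xrightarrow{P}1$.

Put $q=\hat Z/\|\hat Z\|$, with $q=e$ on the event $\hat Z=0$, whose probability tends to zero. Outside that event $\Pi q=q$, so multiplying (S1.3) by $q^\top$ gives
$$\|\hat Z\|h_Z=q^\top\varepsilon+\beta_Zq^\top(Z-\hat Z)-(X^\top q)^\top h_X.$$
The second term on the right is at most $|\beta_Z|a_N\eta=o_P(1)$ in absolute value. The third is $O_P(N^{-1/2})$ by (3.1).

For the first term we use the Berry–Esseen inequality (Esseen, 1945). It states that independent centered variables $T_i$ with total variance one satisfy
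$$\sup_x\Big|\mathbb P\Big(\sum_iT_i\le x\Big)-\Phi(x)\Big|\le c_0\sum_i\mathbb E|T_i|^3,$$
where $\Phi$ is the standard normal distribution function and $c_0$ is an absolute constant.

The unit vector $q$ is constant on communities, so $\sum_i|q_i|^3\le\max_i|q_i|\le(\rho N)^{-1/2}$. Apply the inequality to $T_i=q_i\varepsilon_i/\sigma_y$, conditionally on $X$ and $\mathcal G$. Its right side is at most $c_0k_0^{3/4}\sigma_y^{-3}(\rho N)^{-1/2}$, which is nonrandom and tends to zero. Taking expectations gives $q^\top\varepsilon/\sigma_y\xrightarrow{d}\mathcal N(0,1)$. Both parts now follow from Slutsky's theorem. $\square$

### S1.4 Proof of Proposition 1

The matrix $B_0$ has spectral gap $\delta$, while $\mathbb EE_0=0$ and $\|E_0\|=\sqrt N$. The matrix $B$ vanishes on the orthogonal complement of $\{u,u'\}$, and
$$v(\theta+\alpha)^\top B\,v(\theta+\alpha)=\frac\delta2+\frac\delta2\cos2\alpha+\xi\sqrt N\sin2\alpha.$$
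This is largest at $\alpha=\xi\phi_N$, so $\hat u=v(\theta+\xi\phi_N)$ under either sign rule.

We have $\max_iw_i^2=3(N-1)/(N(N+1))<3/N$. For $0<\alpha<\pi/6$, the entries of $v(\alpha)$ are therefore distinct and at least $(\cos\alpha-\sqrt3\sin\alpha)/\sqrt N>0$. Thus $B_0$ has positive entries and Assumption 4 holds. The vector $X$ takes finitely many values, and none is proportional to $u$ or $\hat u$, which gives Assumption 3. Assumptions 1 and 2 hold by construction, with $\sigma_y=1$.

Since there is one community, $Z=a_N\cos(\theta)\,e$ and $\hat Z=a_N\cos(\theta+\xi\phi_N)\,e$. Outside the event $X=\pm1_N$, which has probability $2^{1-N}$, it follows that
$$\tilde\beta_Z=r_N\tilde\beta_Z^{(ols)},\qquad r_N=\frac{\cos\theta}{\cos(\theta+\xi\phi_N)}.$$

In case (i), Theorem 2(i) gives $\tilde\beta_Z^{(ols)}\xrightarrow{P}1$, while $r_N$ takes two fixed values, both different from $1$. Hence $\tilde\beta_Z$ is inconsistent.

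In case (ii), $\delta\sim a_N\sqrt N$, which gives the two stated limits for the gap. Moreover, $r_N\to1$ and $a_N(r_N-1)\to\xi\tan\theta$. Write
$$\|Z\|(\tilde\beta_Z-1)=r_N\|Z\|\big(\tilde\beta_Z^{(ols)}-1\big)+a_N(r_N-1)\cos\theta.$$
The variable $\|Z\|(\tilde\beta_Z^{(ols)}-1)$ is independent of $\xi$, and it is asymptotically standard normal by Theorem 2(i). The last term tends to $\xi\sin\theta$. This gives the stated mixture. $\square$
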